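# Cohomogeneity of Convex Cones, Exposed Faces, and Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the faces of an arbitrary pointed, closed convex cone $K\subset\mathbb{R}^n$ with nonempty interior through its cohomogeneity $c(K)$, the codimension of a generic orbit of its automorphism group. We prove that every face $P$ can be reached from $K$ by at most $c(K)-c(P)+1$ successive exposures, and that this bound is attained for every possible pair of cohomogeneities. If $c(P)=c(K)$, then $P$ is exposed and is the image of $K$ under a projection that is a limit of automorphisms. Homogeneous cones are those with $c(K)=0$. For them we recover the facial exposedness theorem of Truong and Tunçel and its strengthening to projectional exposedness by Gouveia, Ito and Lourenço. The proofs do not use the algebraic construction of homogeneous cones.

**Keywords:** convex optimization, homogeneous cones, cohomogeneity, facially exposed, projectionally exposed, singularity degree

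**AMS Subject Classification:** 52A20, 90C25, 22E15, 20G20

## 1 Introduction

A conic optimization problem without strictly feasible points can be regularized by replacing its cone with a face (Borwein and Wolkowicz [6]). How well this works depends on the position of the face in the cone. In the simplest case, one supporting hyperplane cuts it out. In general, one has to expose a larger face, then a face of that face, and so on. Wang and Wolkowicz [22] call the least number of such steps the *singularity degree* of the face.

Symmetry can keep this number small. Truong and Tunçel [19] proved that every face of a homogeneous cone is exposed. Their conclusion has since been strengthened several times. Homogeneous cones are spectrahedral (Chua [8]), nice (Chua and Tunçel [9]) and amenable (Lourenço, Roshchina and Saunderson [15]). The strongest exposedness property that we know to have been established for them is due to Gouveia, Ito and Lourenço [11]: each face is the image of the cone under a linear projection. These results rest on the structure theory of Vinberg [21], which requires a transitive group.

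Many cones used in optimization have large automorphism groups that are not transitive. The exponential cone and the power cones have orbits of codimension at most one. Cones with this property are called *semi-homogeneous*. They were classified in dimension three by Hildebrand [12] and in dimension four by Valiakhmetov, Obzherin, Chernov and Hildebrand [20]. The exponential cone has an unexposed ray, so the theorem of [19] does not extend to them as it stands. For convex sets invariant under a compact group, Shi [18] reduces exposedness to the same question on a suitable section.

We prove a form of the theorem of [19] that holds for every pointed, closed convex cone $K\subset\mathbb{R}^n$ with nonempty interior. Let $c(K)$ be the codimension of a generic orbit of the automorphism group. Then every face $P$ has singularity degree at most
$$c(K)-c(P)+1 .$$
The dimension of $K$ does not enter, and the bound is sharp. It comes from a rigidity statement: a face with $c(P)=c(K)$ is exposed, and it is the image of $K$ under a projection in the closure of the automorphism group. Taking $c(K)=0$ gives the exposedness theorems of [19] and [11].

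Section 2 fixes notation and collects known facts. In Section 3, we rescale $K$ near a face $P$. We show that if $c(P)=c(K)$, then a segment ending in the relative interior of $P$ moves more and more slowly across the orbits. In Section 4, we turn this slow motion into an exact projection. Section 5 contains the main theorem, its sharpness and some applications.

## 2 Notation and Background

We write $\mathrm{int}$, $\mathrm{ri}$ and $\mathrm{cl}$ for interior, relative interior and closure. The Euclidean unit ball is $\mathbb{B}$, and matrices carry the operator norm. A cone is *proper* if it is pointed, closed and convex and has nonempty interior. Throughout, $K\subset\mathbb{R}^n$ is proper and $K^*$ is its dual cone.

We write $v\preceq w$ for $w-v\in K$, and $[v,w]:=\{y: v\preceq y\preceq w\}$. There is a constant, depending only on $K$, such that all points of $[0,w]$ have norm at most that constant times $\|w\|$.

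Faces are nonempty, and we regard each face as a proper cone in its span. If $P$ is a face and $x\in\mathrm{ri}(P)$, then $P=\bigcup_{\lambda>0}[0,\lambda x]$. A face $P$ is *exposed* if $P=K\cap s^\perp$ for some $s\in K^*$; we allow $s=0$. It is *projectionally exposed* if $P=Q(K)$ for a linear map $Q$ with $Q^2=Q$. The *singularity degree* $\mathrm{sd}(P,K)$ is the least $r$ for which there is a chain
$$K=P_0\supseteq P_1\supseteq\dots\supseteq P_r=P$$
with each $P_{i+1}$ an exposed face of $P_i$.

Let $G$ be the identity component of the group $\mathrm{Aut}(K)$ of linear automorphisms of $K$, and let $\mathfrak g$ be its Lie algebra. The *cohomogeneity* of $K$ is
$$c(K):=n-\max\{\dim(\mathfrak g z): z\in\mathrm{int}(K)\},\qquad c(\{0\}):=0 .$$
The number $\dim(\mathfrak g z)$ is the rank of a matrix that depends linearly on $z$. Hence its maximum over any subspace is attained on the complement of a proper algebraic subset of that subspace.

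We use Thompson's metric on $\mathrm{int}(K)$, which is invariant under $\mathrm{Aut}(K)$:
$$d(y,z):=\min\{r\ge0: e^{-r}y\preceq z\preceq e^{r}y\}.$$

**Proposition 2.1** (see [21] and [10, Chapter I])

(a) *$\mathrm{Aut}(K)$ is closed in $GL(n,\mathbb{R})$ and acts properly on $\mathrm{int}(K)$. Thus, for a closed subgroup $L$, stabilizers of interior points are compact, and the pairs of points lying in a common $L$-orbit form a closed subset of $\mathrm{int}(K)\times\mathrm{int}(K)$.*

(b) *The duality mapping $z\mapsto z^*$ is a bijection from $\mathrm{int}(K)$ to $\mathrm{int}(K^*)$, and $(gz)^*=g^{-T}z^*$ for $g\in\mathrm{Aut}(K)$.* □

By (b), $c(K^*)=c(K)$. By (a), an open orbit is also closed in $\mathrm{int}(K)$. So $K$ is homogeneous if and only if $c(K)=0$.

Convergence of closed sets is in the sense of Painlevé and Kuratowski [17, Chapter 4]. Every sequence of closed cones, or of closed subgroups of $GL(n,\mathbb{R})$, has a convergent subsequence, and the limit is an object of the same kind. Suppose proper cones $K_j$ converge to a proper cone $K_\infty$. Then $K_j^*\to K_\infty^*$, and each compact subset of $\mathrm{int}(K_\infty)$ lies in $K_j$ for all large $j$.

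The group $G$ need not be algebraic, so we also work with its Zariski closure $\mathbf H\subseteq GL(n,\mathbb{C})$. Let $H$ be the identity component of $\mathbf H\cap GL(n,\mathbb{R})$, with Lie algebra $\mathfrak h$.

**Proposition 2.2** *Let $x\in\mathbb{R}^n$ and $S:=\{h\in H: hx=x\}$.*

(a) ([3, 4.7 and 7.9]) *We have $[\mathfrak h,\mathfrak h]\subseteq\mathfrak g$. Over $\mathbb{R}$, the group $\mathbf H/[\mathbf H,\mathbf H]$ is the product of an algebraic torus and a vector group.*

(b) ([3, 1.8], [4, 2.3]) *The orbit $\mathbf Hx$ is Zariski open in its Zariski closure. The set $Hx$ is open and closed in $\mathbf Hx\cap\mathbb{R}^n$, and $h\mapsto hx$ is an open map from $H$ onto $Hx$.*

(c) (Levi and Iwasawa decompositions; see [5, 9.3]) *We have $S=AN\Delta$, where $\Delta$ is compact and $A=\exp(\mathfrak a)$, $N=\exp(\mathfrak n)$ are connected subgroups of $S$. In a suitable basis, $\mathfrak a$ consists of diagonal matrices and $\mathfrak n$ of strictly upper triangular matrices.* □

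## 3 Rescaling near a face

### 3.1 Orbits of a limit group

We first show that cohomogeneity cannot increase in a limit. This has a well-known counterpart for the dimension of Alexandrov spaces [7]. Our proof minimizes a function along orbits, in the manner of Kempf and Ness [14].

**Lemma 3.1** *Let $K_j\to K_\infty$ be proper cones in $\mathbb{R}^n$ with $c(K_j)=c$ for all finite $j$. Suppose the identity components $G_j$ of $\mathrm{Aut}(K_j)$ converge to $L$. Then $L$ is a closed subgroup of $\mathrm{Aut}(K_\infty)$, and its Lie algebra $\mathfrak l$ satisfies $\dim(\mathfrak l z)\ge n-c$ for some $z\in\mathrm{int}(K_\infty)$.*

**Proof.** The first assertion is immediate. Let $\mathfrak g_j$ be the Lie algebra of $G_j$, and fix $s\in\mathrm{int}(K_\infty^*)$. Since $c(K_j^*)=c$, we can choose $s_j\to s$ with $\dim(\mathfrak g_j^Ts_j)=n-c$. The set
$$\mathcal A_j:=\{v\in\mathbb{R}^n:\langle s_j,Xv\rangle=\mathrm{tr}(X)\ \ \forall X\in\mathfrak g_j\}$$
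is then either empty or an affine subspace of dimension $c$.

Let $z\in\mathrm{int}(K_\infty)$. Choose $\delta>0$ such that $z+\delta\mathbb{B}\subset K_j$ and $s_j+\delta\mathbb{B}\subset K_j^*$ for large $j$. Then $\langle s_j,v\rangle\ge\delta\|v\|$ on $K_j$. For $g\in G_j$ and $\|w\|\le\delta$,
$$2\|gw\|\le\|g(z+w)\|+\|g(z-w)\|\le 2\langle s_j,gz\rangle/\delta .$$
Hence $\langle s_j,gz\rangle\ge\delta^2\|g\|$.

Put $f_j(g):=\langle s_j,gz\rangle-\ln\det g$. On the sets $\{g\in G_j: f_j(g)\le f_j(I)\}$, the norm is bounded above and the determinant is bounded away from zero, uniformly in $j$. So $f_j$ has a minimizer $g_j$ on $G_j$, and these minimizers lie in one compact subset of $GL(n,\mathbb{R})$. Differentiating $f_j(\exp(tX)g_j)$ at $t=0$ gives $g_jz\in\mathcal A_j$.

In particular, the $\mathcal A_j$ meet a fixed bounded set. We may therefore assume that they converge to an affine subspace $\mathcal A$ of dimension $c$. For every $z\in\mathrm{int}(K_\infty)$, an accumulation point $g$ of the corresponding minimizers satisfies $g\in L$ and $gz\in\mathcal A$. Thus the image of the map $L\times\mathcal A\to\mathbb{R}^n$, $(g,v)\mapsto gv$, contains $\mathrm{int}(K_\infty)$. By Sard's theorem, this map is a submersion at some $(g,v)$ with $v\in\mathrm{int}(K_\infty)$. At such a point, $\dim(\mathfrak lv)+c\ge n$. □

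The subspaces that we need may miss the generic orbits altogether. The usual slice argument for proper actions deals with this.

**Lemma 3.2** *Let $L$ be a closed subgroup of $\mathrm{Aut}(K)$, with Lie algebra $\mathfrak l$, that has an orbit of codimension at most $c$. Let $U$ be a subspace, and suppose $z\in U\cap\mathrm{int}(K)$ maximizes $\dim(\mathfrak lz)$ over $U$. Then $U\cap\mathfrak lz$ has codimension at most $c$ in $U$.*

**Proof.** Let $\mathfrak k:=\{X\in\mathfrak l: Xz=0\}$. The stabilizer of $z$ is compact, so we may use an inner product in which the elements of $\mathfrak k$ are skew-symmetric. Both $\mathfrak lz$ and $V:=(\mathfrak lz)^\perp$ are $\mathfrak k$-invariant. Put $V_0:=\{v\in V:\mathfrak kv=0\}$.

Let $w\in U$ and $X\in\mathfrak k$. The map $Y\mapsto Y(z+tw)$ on $\mathfrak l$ has constant rank for small $t$. So there is a smooth curve $X(t)$ in $\mathfrak l$ with $X(0)=X$ and $X(t)(z+tw)=0$. Differentiation gives $Xw\in\mathfrak lz$, which means that $X$ annihilates the component of $w$ in $V$. Therefore $U\subseteq\mathfrak lz\oplus V_0$.

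It remains to show that $\dim V_0\le c$. Write $\mathfrak l=\mathfrak m\oplus\mathfrak k$ as vector spaces, so that $\dim\mathfrak m=\dim(\mathfrak lz)$. For $v\in V$ we have
$$\mathfrak l(z+v)=\mathfrak m(z+v)+\mathfrak kv,\qquad \mathfrak kv\subseteq V\cap V_0^\perp .$$
Hence the orbit of $z+v$ has codimension at least $\dim V_0$. The set $L(z+V)$ is a neighborhood of $z$, so it contains an orbit of codimension at most $c$. □

### 3.2 Approaching a face along a segment

Let $P$ be a face of $K$. Fix $x\in\mathrm{ri}(P)$ and $u\in\mathrm{int}(K)$, and put
$$z_t:=x+e^{-t}u,\qquad t\ge0 .$$
The key condition is that there exist $\gamma_0,\gamma_1,\ldots\in G$ with
$$d(\gamma_jz_j,\,z_{j+1})\to0\quad\text{as }j\to\infty. \tag{1}$$
To obtain it, we view $K$ from the points $z_j$ and pass to a limit. This rescaling technique goes back to Benzécri [1].

**Proposition 3.1** *We have $c(P)\le c(K)$. If equality holds, then* (1) *holds.*

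**Proof.** Let $W:=\mathrm{span}(P)$. By John's theorem, there are $T_j\in GL(n,\mathbb{R})$ with
$$\mathbb{B}\subseteq T_j[-z_j,z_j]\subseteq\sqrt n\,\mathbb{B}.$$
The maps $T_j^{-1}$ are bounded because $[-z_j,z_j]\subseteq[-z_0,z_0]$. The restrictions $T_j|_W$ are bounded because $[-x,x]\subseteq[-z_j,z_j]$ and $[-x,x]$ is a neighborhood of $0$ in $W$. Hence every infinite set of indices contains a subsequence along which
$$K_j:=T_jK\to K_\infty,\quad T_jGT_j^{-1}\to L,\quad T_jz_j\to w,\quad T_j^{-1}\to\pi,\quad T_j|_W\to\iota .$$

We check that $K_\infty$ is proper. It contains $w+\mathbb{B}$. If $\pm v\in K_\infty$ and $\lambda>0$, then $w\pm\lambda v\in\mathrm{int}(K_\infty)$. So $T_jz_j\pm\lambda v\in K_j$ for large $j$, which gives $\lambda\|v\|\le\sqrt n$. Since $\lambda$ is arbitrary, $v=0$.

Put $x':=w-\iota x=\lim e^{-j}T_ju\in K_\infty$. Passing to limits gives
$$\pi\iota=I_W,\qquad \iota(P)\subseteq K_\infty,\qquad \pi(K_\infty)\subseteq K,\qquad \pi w=x,\qquad \pi x'=0 .$$
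For $v\in K_\infty$, there is $\lambda>0$ with $\lambda w-v\in K_\infty$, and so $\pi v\in[0,\lambda x]$. Therefore $\pi(K_\infty)=P$.

Let $\mathfrak l$ and $\mathfrak p$ be the Lie algebras of $L$ and $\mathrm{Aut}(P)$. We claim that
$$\pi X\iota\in\mathfrak p\quad\text{and}\quad\pi Xx'=0\qquad\forall X\in\mathfrak l. \tag{2}$$
Indeed, $\exp(t\,\pi X\iota)=\lim_{i\to\infty}\big(\pi\exp(tX/i)\,\iota\big)^i$ maps $P$ into $P$ for every real $t$. Also, the curve $\pi\exp(tX)x'$ stays in $P$ and vanishes at $t=0$, so $\pm\pi Xx'\in P$.

Let $U:=\iota(W)+\mathbb{R}x'$ and
$$\Omega:=\{\iota y+\lambda x': y\in\mathrm{ri}(P),\ \lambda>0\}.$$
The set $\Omega$ is open in $U$. It lies in $\mathrm{int}(K_\infty)$, since each of its points dominates a positive multiple of $w$. For $z=\iota y+\lambda x'\in\Omega$, (2) gives
$$U\cap\mathfrak lz\ \subseteq\ \{v\in U:\pi v\in\mathfrak py\}. \tag{3}$$
Since $\pi(U)=W$, the right-hand side has codimension at least $c(P)$ in $U$. Call $z$ *generic* if it maximizes $\dim(\mathfrak lz)$ over $U$. At a generic $z\in\Omega$, Lemmas 3.1 and 3.2 show that the left-hand side has codimension at most $c(K)$ in $U$. Thus $c(P)\le c(K)$.

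Now suppose $c(P)=c(K)$. Then (3) is an equality at every generic $z\in\Omega$, so $x'\in\mathfrak lz$ at these points. For a dense set of $y\in\mathrm{ri}(P)$, the point $\iota y+\lambda x'$ is generic for all but finitely many $\lambda>0$. Fix such a $y$. On an interval of generic values, we can choose $X(\lambda)\in\mathfrak l$ smoothly with $X(\lambda)(\iota y+\lambda x')=x'$. Solving $g'(\lambda)=X(\lambda)g(\lambda)$ in $L$ shows that the corresponding points lie in one $L$-orbit. By Proposition 2.1(a), the whole half-line $\{\iota y+\lambda x':\lambda>0\}$ lies in one orbit.

Letting $y\to x$ and using Proposition 2.1(a) again, we obtain $g\in L$ with
$$g(\iota x+x')=\iota x+e^{-1}x' .$$
Write $g=\lim T_j\gamma_jT_j^{-1}$ with $\gamma_j\in G$. Both $T_j\gamma_jz_j$ and $T_jz_{j+1}$ converge to $\iota x+e^{-1}x'$, and a fixed ball about this point lies in $K_j$ for large $j$. Hence $d(\gamma_jz_j,z_{j+1})\to0$ along our subsequence. The initial set of indices was arbitrary, so $\inf_{\gamma\in G}d(\gamma z_j,z_{j+1})\to0$. This is (1). □

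## 4 Projections in the closure of the automorphism group

It is a familiar fact in convex projective geometry that, when an orbit stays within bounded distance of a segment ending at the boundary, suitable limits of automorphisms map the domain onto a face (see Islam and Zimmer [13]). We need more. The limit must be idempotent, and the errors in (1) need not be summable, so the segment may drift away from every orbit. We use the Zariski closure of $G$ to overcome both difficulties.

### 4.1 Two facts about the Zariski closure

Let $x$ and $S$ be as in Proposition 2.2. For invertible $g$, put
$$\ell(g):=\ln\max\{\|g\|,\|g^{-1}\|\},$$
so that $\ell(gh)\le\ell(g)+\ell(h)$. For a continuous homomorphism $\theta:H\to\mathbb{R}^k$, let $\theta'$ denote its differential at the identity. Thus $\theta(\exp X)=\theta'(X)$.

**Lemma 4.1** *The group $G$ is normal in $H$. There are $k\ge0$ and continuous homomorphisms $\mu,\alpha:H\to\mathbb{R}^k$ such that:*

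(a) *the kernel $G^+$ of $\mu+\alpha$ contains $G$, and $G^+/G$ is compact;*

(b) *$\mu$ vanishes on unipotent elements, and $\|\mu(h)\|=O(1+\ell(h))$;*

(c) *$\alpha$ vanishes on semisimple elements.*

**Proof.** By Proposition 2.2(a), $G$ is normal and $H/G$ is a connected abelian Lie group. So $H/G$ is the product of a compact torus and some $\mathbb{R}^k$. Let $\theta:H\to\mathbb{R}^k$ be the resulting projection.

The group $H$ maps onto the identity component of the real points of $\mathbf H/[\mathbf H,\mathbf H]$. The kernel of this map has Lie algebra $[\mathfrak h,\mathfrak h]$ and finitely many components, so $\theta$ vanishes on it. Moreover, $\theta$ vanishes on the compact part of the torus factor. Hence $\theta=\mu+\alpha$, where $\alpha$ factors through the vector group and $\mu$ is linear in $\ln\chi_1,\ldots,\ln\chi_q$ for some real rational characters $\chi_i$ of $\mathbf H$.

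Both $\chi_i(h)$ and $1/\chi_i(h)$ are polynomials in the entries of $h$ and $h^{-1}$. This gives the estimate in (b). The remaining assertions hold because algebraic homomorphisms preserve Jordan decompositions. □

The next lemma is a quantitative form of the local closedness of orbits.

**Lemma 4.2** *There are an integer $m\ge1$ and a constant $C$ with the following property. Let $R\ge2$, and let $h_0,\ldots,h_m\in H$ satisfy $\|h_ih_j^{-1}x\|\le R$ for all $i,j$. Then, for some $i\ne j$,*
$$h_ih_j^{-1}=a\sigma\qquad\text{with }\sigma\in S,\ a\in H,\ \ell(a)\le C\ln R .$$

**Proof.** By Proposition 2.2(b), there is a complex polynomial $f$ with $f(x)=1$ that vanishes on $\mathrm{cl}(\mathbf Hx)\setminus\mathbf Hx$. Let $m$ be the dimension of the space of polynomials of degree at most $\deg f$. Then there is a nontrivial identity $\sum_{i=0}^m\lambda_if(h_iv)=0$ in the variable $v$. Choose $j$ with $|\lambda_j|$ largest and set $v:=h_j^{-1}x$. We find $i\neq j$ with $|f(h_ih_j^{-1}x)|\ge1/m$. Thus $h_ih_j^{-1}x$ belongs to
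$$Y_R:=\{y\in Hx:\|y\|\le R,\ |f(y)|\ge1/m\}.$$

By the choice of $f$ and Proposition 2.2(b), the set $Y_R$ is compact, and it is covered by the image of a compact subset of $H$. Hence
$$\omega(R):=\sup_{y\in Y_R}\ \min\{e^{\ell(a)}:a\in H,\ ax=y\}$$
is finite; we set $\omega(R):=1$ if $Y_R$ is empty. The function $\omega$ is nondecreasing and semialgebraic. It therefore grows at most polynomially [2, Proposition 2.6.1], and $\omega(R)\le R^C$ for all $R\ge2$ and some $C$. Choose $a$ attaining the minimum for $y=h_ih_j^{-1}x$. □

### 4.2 Construction of the projection

Below, $\mathrm{cl}(G)$ is the closure of $G$ in the space of all $n\times n$ matrices.

**Theorem 4.1** *Let $P$ be a face of $K$, and suppose* (1) *holds for some $x\in\mathrm{ri}(P)$ and $u\in\mathrm{int}(K)$. Then there is $Q\in\mathrm{cl}(G)$ with $Q^2=Q$ and $Q(K)=P$.*

**Proof.** Put $g_0:=I$, $g_{j+1}:=\gamma_jg_j$ and $y_j:=g_j^{-1}z_j$. By (1),
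$$d(y_j,y_{j+1})\to0,\qquad\text{and hence}\qquad d(y_0,y_j)=o(j). \tag{4}$$
Choose $\kappa\ge2$ with $[0,z_0]\subseteq\kappa\mathbb{B}$. Since $0\preceq g_ig_j^{-1}x\preceq g_iy_j\preceq e^{d(y_i,y_j)}z_0$, we have
$$\|g_ig_j^{-1}x\|\le\kappa\, e^{d(y_i,y_j)}. \tag{5}$$

For $g\in\mathrm{Aut}(K)$ we have $g[0,u]=[0,gu]$, so $\|g\|=O(\|gu\|)$. By (4),
$$g_ju\preceq g_jy_0\preceq e^{o(j)}z_0,\qquad g_j^{-1}u\preceq e^jy_j\preceq e^{j+o(j)}z_0,\qquad \mathrm{vol}\,[0,y_j]=e^{o(j)} .$$
Therefore
$$\|g_j\|\le e^{o(j)},\qquad\|g_j^{-1}\|\le e^{j+o(j)},\qquad\mathrm{vol}\,[0,z_j]=e^{o(j)}\det g_j. \tag{6}$$

We apply Proposition 2.2(c) and Lemmas 4.1 and 4.2 with this $x$. The set $E:=\alpha(N)=\alpha'(\mathfrak n)$ is a subspace of $\mathbb{R}^k$.

*Step 1: the distance from $\alpha(g_j)$ to $E$ is $o(j)$.*

Let $\beta:H\to\mathbb{R}^k/E$ be the homomorphism induced by $\alpha$. It vanishes on $A$ and on $N$. So $\beta(S)=\beta(\Delta)$ is a bounded subgroup, and is therefore trivial. Lemma 4.2 now gives $M>0$ with the following property:

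(∗) if $h_0,\ldots,h_m\in H$ and $\|h_ih_j^{-1}x\|\le\kappa e^{2m}$ for all $i,j$, then $\|\beta(h_i)-\beta(h_j)\|\le M$ for some $i\ne j$.

Since $d(z_j,z_{j+1})\le1$, we have $d(\gamma_jz_j,z_j)\le2$ for large $j$. It follows that $\gamma_j^ix\in[0,e^{2m}z_0]$ for $|i|\le m$. Applying (∗) to $I,\gamma_j,\ldots,\gamma_j^m$ gives $\|\beta(\gamma_j)\|\le M$. Thus the sequence $\beta(g_j)$ eventually has steps of length at most $M$.

Fix a positive integer $r$. For large $j$, the points $y_j,\ldots,y_{j+r}$ are within distance $1$ of each other. Suppose $\|\beta(g_{j+r})-\beta(g_j)\|\ge3mM$. As $i$ runs from $j$ to $j+r$, the number $\|\beta(g_i)-\beta(g_j)\|$ then visits each of the intervals $[3lM,(3l+1)M]$, $l=0,\ldots,m$. This produces $m+1$ of the points $\beta(g_i)$ at mutual distances at least $2M$, contradicting (5) and (∗).

Hence $\|\beta(g_{j+r})-\beta(g_j)\|<3mM$ for all large $j$, and $\limsup\|\beta(g_j)\|/j\le3mM/r$. Since $r$ is arbitrary, Step 1 follows.

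*Step 2: there are $X\in\mathfrak h$ and an infinite set $J$ of indices such that $Xx=0$, all eigenvalues of $X$ lie in $[0,1]$, $\exp(tX)\in G^+$ for all $t$, and*
$$\mathrm{vol}\,[0,z_j]=e^{-j\,\mathrm{tr}(X)+o(j)}\qquad(j\in J). \tag{7}$$

Fix an integer $q\ge2$. For large integers $T$, apply Lemma 4.2 to the elements $g_j$ with $j\in\{T,qT,\ldots,q^mT\}$. By (4) and (5), we may take $R=e^{o(T)}$. We obtain two of these indices, $j'<j$, such that
$$g_j=a\sigma g_{j'}\quad\text{or}\quad g_j=\sigma^{-1}a^{-1}g_{j'},\qquad \sigma\in S,\quad\ell(a)=o(T).$$
By (6), $\ell(g_{j'})\le j/q+o(T)$. Since $S=AN\Delta$, for large $T$ we can write $g_j=a_jb_ja_j'$ with $b_j\in AN$, $a_j,a_j'\in H$ and $\ell(a_j)+\ell(a_j')\le2j/q$. Letting $q$ grow, we get an infinite set $J$ on which
$$g_j=a_jb_ja_j',\qquad b_j\in\exp(-jD_j)N,\qquad D_j\in\mathfrak a,\qquad\ell(a_j)+\ell(a_j')=o(j).$$

The matrices $b_j$ satisfy the two norm bounds in (6), and they have the same eigenvalues as $\exp(-jD_j)$. So the eigenvalues of $D_j$ lie in $[-o(1),1+o(1)]$. The $D_j$ are diagonal in a fixed basis. After shrinking $J$, they therefore converge to some $D\in\mathfrak a$ with eigenvalues in $[0,1]$. Along $J$, Lemma 4.1(b) gives
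$$\ln\det g_j=-j\,\mathrm{tr}(D)+o(j),\qquad\mu(g_j)=-j\mu'(D)+o(j).$$

Since $g_j\in G$, we have $\alpha(g_j)=-\mu(g_j)$. Step 1 thus shows that $\mu'(D)\in E$. Choose $Y\in\mathfrak n$ with $\alpha'(Y)=-\mu'(D)$, and put $X:=D+Y$. Then $Xx=0$, and $X$ has the same eigenvalues as $D$. By Lemma 4.1, $\alpha'(D)=\mu'(Y)=0$, so $(\mu+\alpha)'(X)=0$. Hence $\exp(tX)\in G^+$. Finally, (7) follows from (6).

*Step 3: a volume estimate.*

Because $G^+/G$ is compact, we can write
$$\exp(tX)=\tau_t\eta_t,\qquad\eta_t\in G,\quad\tau_t\text{ in a fixed compact subset of }G^+. \tag{8}$$
Let $V_0$ be the generalized null space of $X$. Let $Q$ be the projection onto $V_0$ along the other generalized eigenspaces. We claim that
$$s\in K^*,\quad Q^Ts=s,\quad\langle s,x\rangle=0\qquad\Longrightarrow\qquad s=0. \tag{9}$$

Suppose such an $s$ is nonzero, and consider
$$Z_t:=\exp(tX)[0,z_t]=\tau_t[0,\eta_tz_t].$$
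We have $\eta_tz_t=\tau_t^{-1}\big(x+e^{-t}\exp(tX)u\big)$, and the eigenvalues of $X$ are at most $1$. So $Z_t$ lies in a ball of radius $e^{o(t)}$.

Put $s_t:=\exp(-tX)^Ts$. For $v\in Z_t$,
$$0\le\langle s_t,v\rangle\le\langle s,z_t\rangle=e^{-t}\langle s,u\rangle .$$
Also $s=(\exp(tX)Q)^Ts_t$, and $\exp(tX)Q$ is polynomial in $t$. Hence $\|s_t\|\ge e^{-o(t)}$. Thus $Z_t$ lies in a slab of width $e^{-t+o(t)}$, and $\mathrm{vol}(Z_t)\le e^{-t+o(t)}$. However, (7) gives $\mathrm{vol}(Z_j)=e^{o(j)}$ for $j\in J$. This contradiction proves (9).

*Step 4: $Q\in\mathrm{cl}(G)$ and $Q(K)=P$.*

A one-parameter subgroup of the compact group $G^+/G$ returns arbitrarily close to the identity. So there are $t_i\to\infty$ and $\rho_i\to I$ with $\rho_i\exp(-t_iX)\in G$.

Suppose $X$ is nonzero on $V_0$. Then $\|\exp(-t_iX)\|\to\infty$. Let $\Lambda$ be an accumulation point of $\exp(-t_iX)/\|\exp(-t_iX)\|$. It satisfies
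$$\Lambda\ne0,\qquad\Lambda(K)\subseteq K,\qquad\Lambda Q=\Lambda,\qquad\Lambda x=0 .$$
For $s_0\in\mathrm{int}(K^*)$, the vector $\Lambda^Ts_0$ is nonzero and contradicts (9).

Therefore $X$ vanishes on $V_0$, and $Q=\lim\rho_i\exp(-t_iX)\in\mathrm{cl}(G)$. In particular, $Q(K)=K\cap V_0$, and this cone spans $V_0$ and contains $x$. If $x$ were on its relative boundary, a supporting functional at $x$, composed with $Q$, would contradict (9). So $x\in\mathrm{ri}(Q(K))$. Since $P$ is a face containing $x$, we get $Q(K)\subseteq P$.

Conversely, let $v\in[0,x]$. By (8), $\eta_tv\in[0,\tau_t^{-1}x]$. So $\exp(tX)v$ stays bounded as $t\to\infty$, which forces $v\in V_0$. Hence $P\subseteq K\cap V_0=Q(K)$. □

## 5 Facial exposedness and cohomogeneity

### 5.1 The main theorem

**Theorem 5.1** *Let $K\subset\mathbb{R}^n$ be a pointed, closed convex cone with nonempty interior, and let $P$ be a face of $K$.*

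(a) *If $c(P)=c(K)$, then $P$ is exposed, and $P=Q(K)$ for a projection $Q\in\mathrm{cl}(G)$.*

(b) *In all cases, $\mathrm{sd}(P,K)\le c(K)-c(P)+1$.*

**Proof.** Let $\hat P$ be the smallest exposed face of $K$ containing $P$. We first show that
$$\hat P\ne P\qquad\Longrightarrow\qquad c(\hat P)<c(K). \tag{10}$$
Suppose $\hat P\ne P$ and $c(\hat P)\ge c(K)$. By Proposition 3.1 and Theorem 4.1, $\hat P=\hat Q(K)$ for a projection $\hat Q$. Since $P$ is a proper face of $\hat P$, some nonzero linear functional $\varphi$ on $\mathrm{span}(\hat P)$ is nonnegative on $\hat P$ and vanishes on $P$. Then $\varphi\circ\hat Q$ exposes a face of $K$ that contains $P$ but not $\hat P$. This contradiction proves (10).

(a) Proposition 3.1 gives $c(P)\le c(\hat P)\le c(K)$. So $c(\hat P)=c(K)$, and $P=\hat P$ by (10). The projection comes from Proposition 3.1 and Theorem 4.1.

(b) We may assume $P\ne K$. Put $P_0:=K$. While $P_i\ne P$, let $P_{i+1}$ be the smallest exposed face of $P_i$ containing $P$. The dimensions decrease strictly, so $P_r=P$ for some first $r\ge1$. Applying (10) inside $P_i$ gives $c(P_{i+1})<c(P_i)$ for $0\le i\le r-2$. Therefore
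$$c(P)\le c(P_{r-1})\le c(K)-(r-1). \qquad\square$$

### 5.2 Sharpness

**Theorem 5.2** *For all integers $0\le b\le c$, there are a proper cone $K$ and a face $P$ with $c(K)=c$, $c(P)=b$ and $\mathrm{sd}(P,K)=c-b+1$.*

**Proof.** For $r\ge1$, let $K^{(r)}\subset\mathbb{R}^{r+1}$ be the cone of polynomials of degree at most $r$ that are nonnegative on $[0,\infty)$. The automorphisms $p(t)\mapsto\lambda p(\nu t)$, with $\lambda,\nu>0$, have two-dimensional orbits in its interior. So $c(K^{(r)})\le r-1$.

For $0\le i\le r$, let $P^{(i)}$ consist of the members of $K^{(r)}$ that are divisible by $t^i$. For $i<r$, the cone $P^{(i)}$ is isomorphic to $K^{(r-i)}$, and the coefficient of $t^i$ exposes $P^{(i+1)}$ in it. The last of these faces is the ray $P^{(r)}=\mathbb{R}_+t^r$.

Let $\varphi$ be a linear functional that is nonnegative on $K^{(r)}$ and has $\varphi(t^r)=0$. Put $m_i:=\varphi(t^i)$. For $1\le i<r$, testing $\varphi$ on the polynomials $t^{i-1}(t-\lambda)^2$, $\lambda\in\mathbb{R}$, gives $m_i^2\le m_{i-1}m_{i+1}$. Hence $m_r=m_{r-1}=\dots=m_1=0$. So every exposed face containing $t^r$ contains $P^{(1)}$.

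By induction, for $i\le r$ the $i$-th member of any chain of successive exposures containing $t^r$ contains $P^{(i)}$. Thus $\mathrm{sd}(P^{(r)},K^{(r)})=r$. Theorem 5.1(b) now gives $c(K^{(r)})=r-1$.

Take $r:=c-b+1$ and
$$K:=K^{(r)}\oplus K^{(b+1)},\qquad P:=P^{(r)}\oplus K^{(b+1)} .$$
Product automorphisms show that $c(K)\le c$. Since $K^{(b+1)}$ is a face of $P$, Proposition 3.1 gives $c(P)\ge b$. Intersecting a chain of exposures with the first summand gives $\mathrm{sd}(P,K)\ge r$. By Theorem 5.1(b),
$$r\le\mathrm{sd}(P,K)\le c(K)-c(P)+1\le c-b+1=r .$$
So all of these inequalities are equalities. □

Taking $b=c-1$ shows that the hypothesis of Theorem 5.1(a) cannot be relaxed to $c(P)\ge c(K)-1$, for any value $c(K)\ge1$.

### 5.3 Applications

If $K$ is homogeneous, then $c(P)=c(K)=0$ for every face $P$. Theorem 5.1 then says that all faces are exposed [19], and that they are homogeneous and projectionally exposed [11]. The next case is that of semi-homogeneous cones, which we can treat in every dimension without a classification.

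**Corollary 5.1** *Let $K$ be a proper cone with $c(K)=1$. Every face of $K$ that is not homogeneous is exposed and projectionally exposed. Every unexposed face is an exposed face of a homogeneous exposed face of $K$.*

**Proof.** A face that is not homogeneous has cohomogeneity $1$, so Theorem 5.1(a) applies to it. If $P$ is unexposed, then $c(\hat P)=0$ by (10). So $\hat P$ is homogeneous, and $P$ is exposed in $\hat P$. □

For a general cone, the cohomogeneity limits how often exposedness can fail along a chain.

**Corollary 5.2** *Let $P_0\supset P_1\supset\dots\supset P_r$ be faces of a proper cone $K$. For all but at most $c(K)$ indices $i$, the face $P_{i+1}$ is exposed and projectionally exposed in $P_i$.*

**Proof.** The integers $c(P_i)$ are nonincreasing and lie between $0$ and $c(K)$. Theorem 5.1(a) applies whenever $c(P_{i+1})=c(P_i)$. □

Ramana and Goldman [16] showed that linear sections of the positive semidefinite cone are facially exposed. This is the simplest obstruction to spectrahedral representations. Our bound gives such an obstruction for every value of the cohomogeneity.

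**Corollary 5.3** *Let $K$ be a proper cone and $U$ a linear subspace. Every face of $K\cap U$ has singularity degree at most $c(K)+1$ in $K\cap U$. In particular, $K^{(r)}$ is not linearly isomorphic to a section of any proper cone of cohomogeneity less than $r-1$, whatever the dimension of that cone.*

**Proof.** Let $P'$ be a face of $K\cap U$, and let $x\in\mathrm{ri}(P')$. Let $P$ be the face of $K$ with $x\in\mathrm{ri}(P)$. Then $P'=P\cap U$. Intersect a shortest chain of exposures of $P$ with $U$, and apply Theorem 5.1(b). The last assertion follows because $K^{(r)}$ has a ray of singularity degree $r$. □
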